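# On the reduction of the variance of kernel density estimators by serial dependence

Claude

*Autonomous unpublished manuscript*

## Summary

We ask when serial dependence can make a kernel density estimator less variable than it is under independent sampling. The setting is a stationary vector time series with locally bounded bivariate densities, a bounded kernel of compact support, bandwidths in a polynomial range, and an open set on which the density is continuous and positive. If the strong mixing coefficients are $o(1/\log t)$, no asymptotic reduction occurs outside a set of Hausdorff dimension zero. If they are $O((\log t)^{-1-\beta})$ with $\beta>0$, none occurs at any point. The rate $1/\log t$ is sharp. For kernels with mild regularity we construct processes, with normal marginals if desired, that reduce the variance at every point: by a constant factor at any positive multiple of this rate, and by an unbounded factor at any slower rate.

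*Key words and phrases:* Time series, density estimators, strong mixing, variance lower bounds, bandwidth choice.

## 1. Introduction

Let $\{Z_t;\ t=0,\pm1,\cdots\}$ be a strictly stationary process in $R^q$ with strong mixing coefficients $\alpha(t)$, observed for $t=1,\cdots,T$. For a kernel $k$ and a scalar bandwidth $h=h_T$, write $H=h^q$, $K_t=k((Z_t-z)/h)$ and

$$f_T(z)=(TH)^{-1}\sum_1^T K_t\ ,\qquad R_T(z)=\frac{\operatorname{Var}\big(\sum_1^T K_t\big)}{T\operatorname{Var}(K_1)}\ .$$

Thus $R_T(z)$ is the variance of the density estimator $f_T(z)$ divided by its value for independent observations with the same marginal law. Our standing assumptions are as follows.

**A1.1** $k$ is bounded, vanishes outside the unit ball and integrates to one.

**A1.2** $Z_1$ has a density $f$, continuous and positive on an open set $\mathcal O$.

**A1.3** The pairs $(Z_1,Z_{1+t})$, $t\ge1$, have densities that are bounded on compact subsets of $\mathcal O\times\mathcal O$, uniformly in $t$.

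**A1.4** $T^{\nu-1}\le H\le T^{-\nu}$ for large $T$, where $\nu\in(0,1/2)$ is fixed.

Robinson [17] proved consistency of $f_T$ under a hierarchy of mixing and bandwidth conditions, which suggest that dependent data call for more smoothing. In Section 4 of that paper he raised the opposite possibility, that the autocovariances of $K_t$ make $R_T<1$. A Gaussian calculation led him to regard this as unlikely.

In this paper we find the strong mixing rate at which such a reduction can first persist as $T\to\infty$. Under A1.1–A1.4 and strong mixing, Theorem 3.1 shows that outside a set of Hausdorff dimension zero, for each $\varepsilon>0$ and some $B$,

$$R_T(z)\ge(1-\varepsilon)\,T^{-B\alpha(T^{\nu/4})}\qquad\text{for large }T .$$

In particular $\liminf R_T(z)\ge1$ if $\alpha(t)=o(1/\log t)$. Theorem 4.1 removes the exceptional set when $\alpha(t)=O((\log t)^{-1-\beta})$. Conversely, let $a(t)$ decrease to zero more slowly than every power. Theorem 5.1 constructs a process with $\alpha\le a$ and

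$$R_T(z)\le(1+o(1))\,T^{-c\,a(T^4)}\qquad\text{at every }z\in\mathcal O ,$$

for a class of kernels that includes the uniform and Lipschitz ones.

Earlier work gives conditions for $R_T\to1$, or upper bounds on the risk. With bounded bivariate densities, $R_T\to1$ if $\alpha(t)=O(t^{-\theta})$, $\theta>2$; see [2], [16]. Slower polynomial rates are treated in [11], and robust estimators in [13]. The closest results on logarithmic rates that we know concern the stronger condition of $\rho$-mixing: Ibragimov's analysis of variances of partial sums [10] and Bradley's limit theorem for density estimators [3]. The doubling argument used there compares variances directly, which is not possible under strong mixing because rare events may dominate them. Exact risk calculations for autoregressive and moving average models are in [7], [18]. Stratified and quasi-Monte Carlo samples can reduce the order of the variance [1], but they are not stretches of a stationary mixing sequence.

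## 2. Mixing conditions

For $\sigma$-fields $\mathcal A,\mathcal B$, let $\alpha(\mathcal A,\mathcal B)$ be the supremum of $|P(AB)-P(A)P(B)|$ over $A\in\mathcal A$, $B\in\mathcal B$. Let $\rho(\mathcal A,\mathcal B)$ be their maximal correlation, so that $\alpha\le\rho$. We put $\alpha(t)=\alpha(\sigma(Z_s;s\le0),\sigma(Z_s;s\ge t))$ for real $t>0$. Four standard facts are needed; see [4] for the first three.

**(2.1)** If $U$ is $\mathcal A$-measurable and $V$ is $\mathcal B$-measurable, then $|\operatorname{Cov}(U,V)|\le\alpha(\mathcal A,\mathcal B)$ when both lie in $[0,1]$. The bound is $16\alpha(\mathcal A,\mathcal B)$ when both are complex of modulus at most one.

**(2.2)** If the $\sigma$-fields $\mathcal A_i\vee\mathcal B_i$ are independent, then $\alpha(\bigvee\mathcal A_i,\bigvee\mathcal B_i)\le\sum\alpha(\mathcal A_i,\mathcal B_i)$ and, by [6], $\rho(\bigvee\mathcal A_i,\bigvee\mathcal B_i)=\sup\rho(\mathcal A_i,\mathcal B_i)$.

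**(2.3)** For jointly Gaussian families, $\rho$ is the supremum of the correlations between linear combinations [12].

**(2.4)** If $G_i$ are jointly Gaussian standard variables whose correlation matrix has operator norm at most $b$, then $\operatorname{Var}\sum e_i(G_i)\le b\sum\operatorname{Var}e_i(G_i)$ for square-integrable $e_i$.

The last follows by Hermite expansion, since entrywise powers of a correlation matrix have no larger norm than the matrix. Henceforth $C$ is a generic constant, and projections are orthogonal.

## 3. A lower bound outside a set of dimension zero

**THEOREM 3.1.** *Let* A1.1–A1.4 *hold and $\alpha(t)\to0$. There is a set $\mathcal N$ of Hausdorff dimension zero, the same for all bandwidth sequences satisfying* A1.4, *with the following property. For $z\in\mathcal O\setminus\mathcal N$ and $\varepsilon>0$ there is $B<\infty$ such that*

$$R_T(z)\ge(1-\varepsilon)\,T^{-B\alpha(T^{\nu/4})}\qquad\text{for all large }T. \tag{3.1}$$

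We treat many points at once, and follow a bounded functional of the vector of kernel sums as the sample size doubles.

Fix a compact $F\subset\mathcal O$. Let $z_1,\cdots,z_M\in F$ be more than $4h$ apart, let $h\le h_i\le2h$, and put $K^i_t=k((Z_t-z_i)/h_i)$. The $M$ kernel windows are disjoint. We take $h$ small, so that $H/C\le\operatorname{Var}K_1^i\le CH$ and $(EK_1^i)^2\le\operatorname{Var}K_1^i$. Form $\tilde K^i_t$ in the same way from an independent copy $\{\tilde Z_t\}$ of the process, and define

$$W_t=\left(\frac{K^i_t-\tilde K^i_t}{(2M\operatorname{Var}K_1^i)^{1/2}}\right)_{i\le M},\qquad S_n=\sum_1^nW_t\ ,\qquad\varphi_n(u)=Ee^{i\langle u,S_n\rangle}.$$

Then $E\|W_t\|^2=1$, the law of $S_n$ is symmetric, and $\varphi_n$ is real. By (2.2), $\{W_t\}$ has mixing coefficients at most $2\alpha(t)$. No constant $C$ below depends on $M$, $\delta$ or the choice of points.

**LEMMA 3.1.** *Let $0<\delta<1$, $\tau\ge1/\delta$, $\delta\le\tau MH<2\delta$ and $n=\lfloor\tau\rfloor$. For every projection $\Pi$ of corank at most $\delta M$,*

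$$E\min\big(\|\Pi S_n\|^2/\tau,\ C/\delta\big)\ge1-C\delta .$$

PROOF. The windows being disjoint, the covariance matrix of $W_1$ is a diagonal matrix with entries at most $2/M$, minus a nonnegative definite matrix. Its trace is one, so $E\|\Pi W_1\|^2\ge1-2\delta$.

Let $J_t$ indicate that $Z_t$ or $\tilde Z_t$ lies in a window. Then $\|W_t\|^2\le CJ_t/(MH)$, and $EJ_sJ_t\le C(MH)^2$ for $s\ne t$ by A1.2 and A1.3. Let $E_t$ be the event that $t$ is the only index $s\in[1,n]$ with $J_s=1$. These events are disjoint, and on $E_t$ we have $S_n=W_t$ and $\|S_n\|^2/\tau\le C/\delta$. Also

$$E(\|\Pi W_t\|^2;E_t)\ge1-2\delta-C(MH)^{-1}\sum_{s\le n,\ s\ne t}EJ_sJ_t\ge1-C\delta .$$

Sum over $t$ and use $n/\tau\ge1-\delta$. ∎

**LEMMA 3.2.** *For an integer $\gamma\ge1$ put $e(u)=32\alpha(\gamma)+2\gamma E|\langle u,W_1\rangle|$. Then*

$$|\varphi_m(u)-\varphi_n(u)^2|\le2e(u)\ ,\qquad m=2n,\ 2n+1, \tag{3.2}$$

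*and for any random vector $Y$ determined by $\{W_t;\ t>2n\}$,*

$$|Ee^{i\langle u,S_{2n}+Y\rangle}|\le\varphi_n(u)^2+2e(u). \tag{3.3}$$

PROOF. Suppose $Y$ is determined by $\{W_t;\ t>m\}$. Delete the last $\min(\gamma,m)$ terms of $S_m$, apply (2.1), and restore them. This gives

$$|Ee^{i\langle u,S_m+Y\rangle}-\varphi_m(u)Ee^{i\langle u,Y\rangle}|\le e(u).$$

Taking $m=n$ and $Y=S_{2n}-S_n$ shows that $|\varphi_{2n}-\varphi_n^2|\le e$. Now (3.2) follows from $|\varphi_{2n+1}-\varphi_{2n}|\le e$, and (3.3) from the case $m=2n$. ∎

The next lemma makes two independent copies of a vector nearly orthogonal by discarding a few directions. Its increment argument is modelled on correlation rounding, as in [15].

**LEMMA 3.3.** *Let $X,X'$ be independent copies of a symmetric random vector in a Euclidean space, and let $d\ge1$ be an integer. For some projection $\Pi$ of corank at most $d$, and an absolute constant $C$,*

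$$Ee^{-\|\Pi(X+X')\|^2}\le\big(Ee^{-\|\Pi X\|^2}\big)^2+C/d .$$

PROOF. For vectors $x$ and $y\neq0$, put $b=\|y\|$ and $p=|\langle x,y\rangle|/b$, and let $x^\perp$ be the component of $x$ orthogonal to $y$. Since $\cosh w-1\le e^w\min(1,w^2)$ for $w\ge0$,

$$\begin{aligned}e^{-\|x\|^2-b^2}(\cosh 2pb-1)&\le e^{-\|x^\perp\|^2}e^{-(b-p)^2}\min(1,4p^2b^2)\\&\le Ce^{-\|x^\perp\|^2}(1-e^{-p^2})=C\big(e^{-\|x^\perp\|^2}-e^{-\|x\|^2}\big).\end{aligned}\tag{3.4}$$

The second inequality is clear for $p\ge1$. For $p<1$ it holds because $b^2e^{-(b-p)^2}$ is bounded.

Write $\Psi(\Pi)=Ee^{-\|\Pi X\|^2}$ and $\Delta(\Pi)=Ee^{-\|\Pi(X+X')\|^2}-\Psi(\Pi)^2$. By symmetry, $\Delta(\Pi)$ is the expectation of the left side of (3.4) at $x=\Pi X$, $y=\Pi X'$, read as zero when $y=0$. Hence we can raise $\Psi$ by at least $\Delta(\Pi)/C$ by removing at most one direction from the range of $\Pi$. Start from the identity and repeat. As $0\le\Psi\le1$, one of the first $d$ projections has $\Delta\le C/d$. ∎

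PROOF OF THEOREM 3.1. Fix $F$, a small $\delta>0$, and then a large $A$. For large real $T$ put

$$d=\lceil A\log T\rceil,\qquad M=\lceil A^2\log^2T\rceil,\qquad\gamma=\lceil(2T)^{\nu/4}\rceil .$$

Take $z_i,h_i$ as above, and integers $T_i\in[T,(1+\delta)T]$ such that each $(T_i,h_i)$ obeys the inequalities in A1.4. Let $R_i$ be the variance ratio for $(T_i,h_i,z_i)$. We first show that, for $B$ depending on $F$ and $\delta$ and all large $T$,

$$\max_{i\le M}R_i\ge(1-C\delta)\,T^{-B\alpha(\gamma)}. \tag{3.5}$$

Choose the integer $L$ so that $\tau_0=2^{-L}T$ satisfies $\delta\le\tau_0MH<2\delta$. Then $1\le L\le\log_2T$ and $\tau_0\ge T^{\nu-o(1)}$. Also $Ld\le\delta M$ if $A$ is large. Put $\tau_l=2^l\tau_0$, $n_l=\lfloor\tau_l\rfloor$ and

$$b_l(\lambda)=\sup\big\{E\exp(-\lambda\|\Pi S_{n_l}\|^2/\tau_l):\ \operatorname{corank}\Pi\le(L-l)d\big\}.$$

With $\lambda_0=\delta^2$, Lemma 3.1 and the inequality $e^{-x}\le1-x+x^2$ give

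$$b_0(\lambda_0)\le\theta:=\exp\{-\lambda_0(1-C\delta)\}<1 .$$

Now let $l<L$, let $\Pi$ have corank at most $(L-l-1)d$, and let $Y$ be determined by $\{W_t;\ t>2n_l\}$. Apply Lemma 3.3 to $(\lambda/\tau_l)^{1/2}\Pi S_{n_l}$ within the range of $\Pi$. This yields $\Pi'\le\Pi$ of corank at most $(L-l)d$. Average (3.3) over $u\sim N(0,2\lambda\Pi'/\tau_l)$ and use $\|\Pi x\|\ge\|\Pi'x\|$. For $\lambda\le T^{\nu/4}$ we obtain

$$\begin{aligned}E\exp\big(-2\lambda\|\Pi(S_{2n_l}+Y)\|^2/\tau_{l+1}\big)&\le b_l(\lambda)^2+C\big\{d^{-1}+\alpha(\gamma)+\gamma(\lambda/\tau_0)^{1/2}\big\}\\&\le b_l(\lambda)^2+\omega ,\end{aligned}\tag{3.6}$$

where $\omega=C\{d^{-1}+\alpha(\gamma)\}\to0$.

Let $\eta=\omega/\{\theta(1-\theta)\}$ and $\lambda_l=\lambda_0(1+\eta)^l$. For large $T$ we have $\eta\le1$ and $\lambda_L\le T^{\nu/4}$. If $b_l(\lambda_l)\le\theta$, Jensen's inequality gives

$$b_l(\lambda_{l+1}/2)^2+\omega\le\theta^{1+\eta}+\omega\le\theta .$$

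Since $n_{l+1}$ is $2n_l$ or $2n_l+1$, induction and (3.6) show that $b_l(\lambda_l)\le\theta$ for all $l\le L$.

At the last step we may instead take $\Pi=I$ and choose $Y$ so that $S^*=S_{2n_{L-1}}+Y$ has, for each $i$, the same $i$th coordinate as $S_{T_i}$. By Jensen's inequality again,

$$\exp(-\lambda_LE\|S^*\|^2/T)\le\theta,\qquad\text{where}\quad E\|S^*\|^2=M^{-1}\sum T_iR_i .$$

Hence $\max R_i\ge(1-C\delta)e^{-\eta L}$. Here $\eta L\le B\{\alpha(\gamma)\log T+1/A\}$, with $B$ independent of $A$. Taking $A\ge B/\delta$ proves (3.5).

Choose $\delta$ so that $C\delta<\varepsilon$ in (3.5). Group the pairs $(T,h)$ allowed by A1.4 into the classes

$$(1+\delta)^r\le T<(1+\delta)^{r+1},\qquad2^{-s}\le h<2^{1-s}.$$

For each $r$ there are $O(r)$ nonempty classes, all with $2^{-s}\le(1+\delta)^{-r\nu/q}$. Consider the points of $F$ at which the inequality in (3.1) fails for some pair in a given class. For large $r$, (3.5) shows that they do not include $M=O(r^2)$ points more than $2^{2-s}$ apart. They are therefore covered by $M$ balls of that radius.

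Since $\sum_rr^3(1+\delta)^{-r\nu\beta/q}<\infty$ for every $\beta>0$, the points covered for infinitely many $r$ form a set of Hausdorff dimension zero. Let $\mathcal N$ be the union of these sets over $\varepsilon=1/2,1/3,\cdots$ and over a sequence of compact sets exhausting $\mathcal O$. ∎

## 4. A lower bound at every point

At a single point there are no directions to discard. We use a truncated square instead, at the price of a slightly stronger condition.

**A4.1** $\alpha(t)=O((\log t)^{-1-\beta})$ for some $\beta>0$.

**THEOREM 4.1.** *Under* A1.1–A1.4 *and* A4.1, $\liminf R_T(z)\ge1$ *for every $z\in\mathcal O$.*

PROOF. Fix an integer $p>1+2/\beta$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1/8]$ and to $0$ on $[1/4,\infty)$. Put

$$G(y)=\int_0^y(1-pw^{p-1})\chi(w)\,dw,\qquad g(x)=G(x^2),\qquad m(x)=\min(x^2,1).$$

The function $G$ is concave and nondecreasing, and $m(x)/C\le g(x)\le x^2$. We claim that for independent copies $X,X'$ of any symmetric random variable,

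$$Eg\Big(\frac{X+X'}{\sqrt2}\Big)\ge\max\Big\{Eg(X)-C\big(Eg(X)\big)^p,\ \tfrac14Eg(X)\Big\}. \tag{4.1}$$

The second bound holds because $g(x/\sqrt2)\ge g(x)/2$ and, given $X$, $|X+X'|\ge|X|$ with probability at least $1/2$. For the first, define

$$\Delta(x,y)=\tfrac12\Big\{g\Big(\frac{x+y}{\sqrt2}\Big)+g\Big(\frac{x-y}{\sqrt2}\Big)-g(x)-g(y)\Big\}.$$

By concavity $\Delta(x,0)$ is nondecreasing in $|x|$, and near zero it equals $(2^{-1}-2^{-p})x^{2p}$. Thus $\Delta(x,0)\ge m(x)^p/C$. For $|y|\le|x|$ we have

$$|\Delta(x,y)-\Delta(x,0)|\le Cm(x)^{p-1}m(y).$$

Indeed, when $x^2\le1/16$, $\Delta$ is a homogeneous polynomial of degree $p$ in $x^2,y^2$. Otherwise it suffices that $\Delta$ is bounded, even in $y$, and has bounded second derivatives. Put $\mu_j=Em(X)^j$. The symmetry of $\Delta$ and the inequalities of Hölder and Young give

$$E\Delta(X,X')\ge\mu_p/C-C\mu_{p-1}\mu_1\ge\mu_p/C-C\mu_p^{1-1/p}\mu_1\ge-C\mu_1^p ,$$

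which proves (4.1).

Use the notation $S_n,\gamma,L,\tau_l,n_l$ of Section 3 with $M=1$, $z_1=z$ and $h_1=h$. Put

$$\Lambda=(\log T)^{\beta/2},\qquad v_l=\Lambda\,Eg\big(S_{n_l}/(\Lambda\tau_l)^{1/2}\big).$$

As $\Lambda\to\infty$, Lemma 3.1 gives $v_0\ge1-C\delta-o(1)$.

The function $g(\infty)-g$ is smooth with compact support, so its Fourier transform decreases rapidly. By Fourier inversion and (3.2), replacing $S_{n_{l+1}}$ by the sum of two independent copies of $S_{n_l}$ changes $v_{l+1}$ by at most $C\Lambda\{\alpha(\gamma)+\gamma\tau_0^{-1/2}\}$. Apply the first bound in (4.1) if $v_l\le4$, and the second otherwise, to get

$$\min(v_{l+1},1)\ge\min(v_l,1)-C\Lambda^{1-p}-C\Lambda\{\alpha(\gamma)+\gamma\tau_0^{-1/2}\}.$$

Both error terms are $o(1/\log T)$, and $L\le\log_2T$. Hence $R_T(z)=ES_T^2/T\ge v_L\ge1-C\delta-o(1)$. Finally let $\delta\to0$. ∎

## 5. A process that reduces the variance at every point

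We introduce three further assumptions.

**A5.1** $\int\{k(u+w)-k(u)\}^2du\le C\|w\|$ for all $w$.

**A5.2** The sequence $a(t)\in(0,1]$ is nonincreasing, $a(t)\to0$, and $t^\beta a(t)\to\infty$ for every $\beta>0$.

**A5.3** $f$ is the density of $\Phi(V)$, where $V$ is uniform on $(0,1)^q$ and $\Phi$ is a $C^1$ diffeomorphism of $(0,1)^q$ onto $\mathcal O$.

A5.3 covers every nonsingular normal law. For $q=1$ it covers every density that is continuous and positive on an open interval and zero elsewhere.

**THEOREM 5.1.** *Let* A5.2 *and* A5.3 *hold, fix $\nu\in(0,1/2)$, and put $c=\nu^2/1600$. There is a strictly stationary process with marginal density $f$ that satisfies* A1.2, A1.3 *and $\alpha(t)\le a(t)$ for all integers $t\ge1$, and for which*

$$R_T(z)\le(1+o(1))\,T^{-c\,a(T^4)}\qquad\text{for every }z\in\mathcal O, \tag{5.1}$$

*whenever $k$ satisfies* A1.1 *and* A5.1 *and the bandwidth satisfies* A1.4.

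The building block is a sequence of signs whose partial sums have reduced variance, although its past and future are only weakly dependent.

**LEMMA 5.1.** *There are absolute constants $C,D_0$ such that, for $D\ge D_0$ and $0<\varepsilon\le1/4$, some strictly stationary sequence $\xi_n=\pm1$ of mean zero has the following properties.*

(i) *$E(\xi_1+\cdots+\xi_n)^2$ is at most $Cn$, and at most $n(D^{-2\varepsilon}+CD^{-1/2})+CD^{27}$.*

(ii) *$|E\xi_0\xi_n|\le C/D$ for $n\ne0$.*

(iii) *Its strong mixing coefficients satisfy $\alpha_\xi(n)\le CD^{28}/n$.*

(iv) *Its law is within $Ce^{-D/2}$, in total variation, of a law under which $\{\xi_n;\ n\le0\}$ and $\{\xi_n;\ n\ge1\}$ have maximal correlation at most $2\pi\varepsilon+C/D$.*

PROOF. *A Gaussian sequence.* Let $\{\Gamma_t\}$ be centred, stationary and Gaussian, with autocovariances $r(t)=(2\pi)^{-1}\int_{-\pi}^\pi e^{it\lambda}s(\lambda)d\lambda$, where

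$$s(\lambda)=|\psi(e^{i\lambda})|^2,\qquad\psi(w)=\left\{\frac{1-(1-D^{-9})w}{1-(1-D^{-8})w}\right\}^{\varepsilon}.$$

On $|w|=1$ the fraction has modulus between $1/D$ and $2$. Hence $D^{-1/2}\le s\le2$ and $|s-1|\le D^{-8}/|1-(1-D^{-8})w|$. Also $s(0)=D^{-2\varepsilon}$ and $|s'''|\le CD^{27}$. Parseval's identity and integration by parts give

$$(r(0)-1)^2+\sum_{t\ne0}r(t)^2\le D^{-8},\qquad|r(t)|\le CD^{27}|t|^{-3}. \tag{5.2}$$

Therefore $\sigma_n^2=\operatorname{Var}(\Gamma_1+\cdots+\Gamma_n)$ satisfies

$$nD^{-1/2}\le\sigma_n^2\le\min(2n,\ nD^{-2\varepsilon}+CD^{27}),\qquad|\sigma_n^2-n|\le nD^{-2}\ \text{ if }n\le D^2. \tag{5.3}$$

We bound the correlation between past and future as in Helson and Szegő [8]. The covariance of finite sums $\sum_{t\le0}c_t\Gamma_t$ and $\sum_{t\ge1}c_t\Gamma_t$ is the mean of $p_-p_+|\psi|^2$ on the unit circle, where $p_-=\sum_{t\le0}c_tw^{-t}$ and $p_+=\sum_{t\ge1}c_tw^t$. The mean of $p_-p_+\psi^2$ is zero by analyticity. Since $|\arg\psi|\le\pi\varepsilon$, we have $|\psi^2-|\psi|^2|\le2\pi\varepsilon|\psi|^2$. The Cauchy–Schwarz inequality and (2.3) yield

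$$\rho\big(\sigma(\Gamma_t;t\le0),\ \sigma(\Gamma_t;t\ge1)\big)\le2\pi\varepsilon . \tag{5.4}$$

*The signs.* Let $I_t$ be Bernoulli with mean $1/D$ and $U_t$ uniform on $(0,1)$, all independent of each other and of $\{\Gamma_t\}$. Divide the integers into blocks, starting a new block whenever $I_t=1$. Call a block *short* if its length is at most $D^2$, and *long* otherwise. A given integer lies in a long block with probability at most $Ce^{-D/2}$.

For a block $b$ of length $m$, put $G_b=\sigma_m^{-1}\sum_{t\in b}\Gamma_t$. Let $Q_b$ be the nondecreasing function of $G_b$ that has the law of a sum of $m$ independent fair signs. Tusnády's inequality (see [5]) states that

$$|Q_b-m^{1/2}G_b|\le2+G_b^2/4. \tag{5.5}$$

Set $\xi_t=1$ at the $(m+Q_b)/2$ indices of $b$ with the smallest $U_t$, and $\xi_t=-1$ at the others. This sequence is stationary. Given the partition, the signs within any one block are independent and fair.

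*Proof of* (i). Condition on the partition, and let $e_b=Q_b-\sigma_mG_b$, which has mean zero. By (5.3) and (5.5), $Ee_b^2\le C$ for short blocks, and always $Ee_b^2\le Cm$. As $s\le2$, (5.3) shows that the correlation matrix of the $G_b$ has norm at most $4$ over short blocks, and at most $2D^{1/2}$ over long ones.

Apply (2.4) separately to the short and the long blocks contained in $[1,n]$. The expected number of short ones is at most $n/D$, and the expected total length of long ones is at most $Cne^{-D/2}$. There are also at most two incomplete blocks, each contributing mean square at most $C\min(n,D)$. Thus

$$E\Big\{\sum_1^n(\xi_t-\Gamma_t)\Big\}^2\le C\{n/D+\min(n,D)\}.$$

Now use (5.3) and $(x+y)^2\le(1+D^{-1/2})x^2+(1+D^{1/2})y^2$.

*Proof of* (ii). Given the partition, signs in the same block are uncorrelated. For distinct short blocks, (5.2) and (5.3) give $|EG_bG_{b'}|\le2D^{-2}$. By (2.2) and (2.3) the same bound holds for their signs. Long blocks contribute at most $Ce^{-D/2}$.

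*Proof of* (iii). Except with probability $CD/n$, a block starts in each of $(0,n/3]$ and $(2n/3,n]$. Then $\{\xi_t;t\le0\}$ is determined by the $(\Gamma_t,I_t,U_t)$ with $t\le n/3$, and $\{\xi_t;t\ge n\}$ by those with $t>2n/3$. By (2.2), (2.3) and (5.2), these two families have maximal correlation at most $(\inf s)^{-1}\sum_{t\ge n/3}|r(t)|\le CD^{28}/n$.

*Proof of* (iv). Let $b_0$ be the block containing $0$. Let $P$ be the joint law of the partition, the $G_b$ and the $U_t$. Let $P_0$ be the law obtained on replacing $G_{b_0}$ by an independent standard normal variable. Under $P_0$ the signs in $b_0$ can be read from an independent sequence $\zeta_t$ of independent fair signs. The past and the future of $\xi$ are then functions of the past and the future, respectively, of $(\Gamma,I,U,\zeta)$. By (2.2) and (5.4), their maximal correlation is at most $2\pi\varepsilon$.

Given a partition with $b_0$ short, write the regression of $G_{b_0}$ on the other $G_b$ under $P$ as $\kappa Y$, with $Y$ standard normal. A combination $\sum_{t\notin b_0}c_t\Gamma_t$ of unit variance has $\sum c_t^2\le D^{1/2}$. So (5.2) and (5.3) give

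$$|\kappa|\le C|b_0|^{1/2}D^{1/4}D^{-4}\le CD^{-2}.$$

Let $\mathcal E$ be the event that $b_0$ is short and $|G_{b_0}|,|Y|\le D^{1/2}$. Its complement has probability at most $Ce^{-D/2}$ under both laws, and on $\mathcal E$

$$\frac{dP}{dP_0}=(1-\kappa^2)^{-1/2}\exp\left\{\frac{2\kappa G_{b_0}Y-\kappa^2(G_{b_0}^2+Y^2)}{2(1-\kappa^2)}\right\}=1+O(D^{-1}).$$

Let $P^*$ be the normalization of the measure that equals $P$ on $\mathcal E$ and $P_0$ elsewhere. It is within $Ce^{-D/2}$ of $P$, and $dP^*/dP_0=1+O(D^{-1})$ everywhere. For variables standardized under $P^*$, the means, variances and covariances under $P_0$ and $P^*$ therefore differ by $O(D^{-1})$. This proves (iv). ∎

PROOF OF THEOREM 5.1. We route the observations down a binary tree, each node reading its own sequence of signs. With alternating signs this would be a rotor-router (see [9]). The variance calculation follows Owen's for scrambled nets [14].

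*Construction.* Put

$$D_j=2^{\nu j/120},\qquad\varepsilon_j=a(16^j)/(4\pi),$$

and let $j_0$ be large. To each finite word $v$ in the letters $\pm1$, including the empty word, attach an independent sequence $\{\xi_n^v\}$. If $v$ has length $j\ge j_0$, use Lemma 5.1 with $(D_j,\varepsilon_j)$. Otherwise use independent fair signs.

Define infinite words $V_t$ one letter at a time. List in increasing order the times $t$ at which $V_t$ begins with $v$, giving index $1$ to the first positive time. At the time with index $n$, the next letter is $\xi^v_n$. By ergodicity all these lists are almost surely infinite in both directions.

Let $N_v(t)$ count the times in $[1,t]$ whose words begin with $v$. It depends only on the sequences at proper prefixes of $v$. Shifting time by $t\ge0$ replaces each $\{\xi_n^v\}$ by $\{\xi^v_{n+N_v(t)}\}$. Enumerate the words $v_1,v_2,\cdots$ in order of length, and let $\mathcal G_i=\sigma(\xi^{v_1},\cdots,\xi^{v_i})$. Induction and the stationarity of each $\xi^v$ give:

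**(5.6)** Given $\mathcal G_i$, the shifted sequences at $v_{i+1},v_{i+2},\cdots$ are independent and have their original laws.

The case $i=0$ shows that $\{V_t\}$ is stationary.

Condition on the sequences at words of length less than $j$. The $(j+1)$th letter of $V_t$ is then fair. By Lemma 5.1(ii), the $(j+1)$th letters of $V_s$ and $V_t$, $s\ne t$, take each pair of values with probability at most $(1+C/D_j)/4$.

Deal the letters of $V_t$ in rotation to the binary expansions of $q$ coordinates. Then $V_t$ is uniform on $(0,1)^q$, and $(V_s,V_t)$ has density at most $\prod_j(1+C/D_j)<\infty$. So $Z_t=\Phi(V_t)$ has density $f$ and satisfies A1.2 and A1.3.

*Variance.* Let $\chi_v$ be the Haar function that equals the next letter on the cell of words beginning with $v$, and is zero elsewhere. Then

$$\sum_{t=1}^T\chi_v(V_t)=\sum_{n=1}^{N_v(T)}\xi_n^v\ ,\qquad EN_v(T)=T2^{-|v|}.$$

These sums are martingale differences with respect to $\{\mathcal G_i\}$, and so are uncorrelated. For square-integrable $g=\int g+\sum c_v\chi_v$, put $w_j=2^{-j}\sum_{|v|=j}c_v^2$, so that $\sum w_j=\operatorname{Var}g(V_1)$. By Lemma 5.1(i),

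$$\operatorname{Var}\sum_1^Tg(V_t)\le T\sum_jw_jr_j\ , \tag{5.7}$$

where $r_j\le C$ for all $j$ and, for $j\ge j_0$,

$$r_j\le D_j^{-2\varepsilon_j}+CD_j^{-1/2}+CD_j^{27}2^j/T .$$

Take $g(x)=k((\Phi(x)-z)/h)$, whose variance is at least $H/C$. Put

$$j_1=\lceil(\nu/2)\log_2T\rceil,\qquad j_2=\lfloor(1-\nu/2)\log_2T\rfloor .$$

For $j_1\le j<j_2$ we have $T^{\nu^2/240}\le D_j\le T^{\nu/120}$, $\varepsilon_j\ge a(T^4)/(4\pi)$ and $2^j/T\le T^{-\nu/2}$. Hence, for large $T$,

$$r_j\le T^{-c\,a(T^4)}+CT^{-\nu^2/480}.$$

The remaining levels carry little weight. First,

$$\sum_{j<j_1}w_j\le2^{j_1}\Big(\int|g|\Big)^2\le CT^{\nu/2}H^2\le CHT^{-\nu/2}.$$

Next, the cells of depth $j_2$ have volume $\ell^q$ and diameter at most $C\ell$, where $\ell=2^{-j_2/q}$. The sum $\sum_{j\ge j_2}w_j$ is the mean variance of $g$ within these cells. Changing variables by $\Phi$ near $z$, and using A5.1 and A1.4, we get

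$$\sum_{j\ge j_2}w_j\le C\ell^{-q}\iint_{\|x-y\|\le C\ell}\{k(x/h)-k(y/h)\}^2dx\,dy\le CH\ell/h\le CHT^{-\nu/(2q)}.$$

Thus $R_T(z)\le T^{-c\,a(T^4)}+O(T^{-c'})$ for some $c'>0$. As $a(t)\to0$, this is (5.1).

*Mixing.* Let $A\in\sigma(V_s;s\le0)$, $B\in\sigma(V_s;s\ge t)$ and $J=\max(j_0,\lceil\log_{16}t\rceil)$. Let $i^*$ be the number of words of length less than $J$. With $A_i=P(A|\mathcal G_i)$ and $B_i=P(B|\mathcal G_i)$,

$$\operatorname{Cov}(1_A,1_B)=E\operatorname{Cov}(1_A,1_B|\mathcal G_{i^*})+\sum_{i\le i^*}E\operatorname{Cov}(A_i,B_i|\mathcal G_{i-1}). \tag{5.8}$$

The event $A$ is determined by the $\xi_n^v$ with $n\le0$, and $B$ by those with $n\ge1$. Apply Lemma 5.1(iv) at every word of length at least $J$, and then the maximal correlation identity in (2.2). The first term of (5.8) is bounded in modulus by

$$2\pi\varepsilon_J+C/D_J+C\sum_{j\ge J}2^je^{-D_j/2}\le2\pi\varepsilon_J+C/D_J .$$

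Next let $v=v_i$ have length $j<J$, and put $N=N_v(t-1)$. Given $\mathcal G_{i-1}$, the number $N$ is fixed and $A_i$ is a function of $\{\xi^v_n;\ n\le0\}$. By (5.6), $B_i$ is a function of $\{\xi_n^v;\ n>N\}$. The $i$th summand in (5.8) therefore vanishes if $j<j_0$.

If $j\ge j_0$, then $J>j_0$, so $t>16^{J-1}$. By (2.1) and Lemma 5.1(iii), the summand is at most $CD_j^{28}E(N+1)^{-1}$ in modulus. Applied to the indicator of a cell, (5.7) gives $\operatorname{Var}N\le C\,EN$. Chebyshev's inequality then gives $E(N+1)^{-1}\le C2^j/t$. There are $2^j$ words of length $j$, and $D_j^{28}\le2^j$, so the sum in (5.8) is at most $C8^J/t\le C2^{-J}$ in modulus.

Altogether $\alpha(t)\le\frac12a(16^J)+C/D_J$, with $C$ independent of $j_0$. Since $D_J$ is a positive power of $16^J$, A5.2 allows us to fix $j_0$ so large that this is at most $a(16^J)\le a(t)$. ∎

## 6. The threshold and the choice of bandwidth

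**COROLLARY 6.1.** *Let* A1.1, A1.4, A5.1 *and* A5.2 *hold. The following are equivalent.*

(i) *$a(t)\log t\to0$.*

(ii) *Every stationary process satisfying* A1.2, A1.3 *and $\alpha\le a$ has $\liminf R_T(z)\ge1$ for almost all $z\in\mathcal O$.*

*If $a(t)\log t\to\infty$, some such process has $R_T(z)\to0$ for all $z\in\mathcal O=R^q$.*

PROOF. Theorem 3.1 shows that (i) implies (ii). If $a(t)\log t$ is bounded away from zero along a sequence, (5.1) with $T=\lfloor t^{1/4}\rfloor$ gives $\liminf R_T(z)<1$ at every point. The last assertion is (5.1) with $f$ normal. ∎

When $a(t)$ is a constant multiple of $(\log t)^{-\theta}$ for large $t$, the results read as follows. The constants $b,B$ are positive, and $B$ may depend on the point and the process.

| | Every process with $\alpha\le a$ | Process of Theorem 5.1, at every point |
|---|---|---|
| $\theta>1$ | $\liminf R_T\ge1$ at every point | $R_T\to1$ |
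| $\theta=1$ | $\liminf R_T>0$ outside $\mathcal N$ | $\limsup R_T<1$ |
| $0<\theta<1$ | $R_T\ge e^{-B(\log T)^{1-\theta}}$ eventually, outside $\mathcal N$ | $R_T\le e^{-b(\log T)^{1-\theta}}$ eventually |

The example also shows that dependence can call for less smoothing. Suppose $f$ is twice continuously differentiable, $k$ is even, the $h^2$ term of the bias at $z$ is nonzero, and $\nu<\min(q,4)/(4+q)$. Let $a(t)\log t\to\infty$, so that $x_T=T^{-c\,a(T^4)}\to0$. For the process of Theorem 5.1, the choice $h=(x_T/T)^{1/(4+q)}$ gives

$$E\{f_T(z)-f(z)\}^2=O\big((x_T/T)^{4/(4+q)}\big)=o\big(T^{-4/(4+q)}\big).$$

The squared bias has exact order $h^4$, so the best bandwidth within A1.4 is $o(T^{-1/(4+q)})$. This is of smaller order than for independent data. On the other hand, Theorem 3.1 gives $R_T\ge T^{-o(1)}$ outside $\mathcal N$. At such points, and within A1.1–A1.4, no strongly mixing process improves the exponent $4/(4+q)$.

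Two questions are left open. We have not matched the constants in the exponents of (3.1) and (5.1). Nor do we know whether exceptional points can exist when $\alpha(t)=o(1/\log t)$ but A4.1 fails.

## References

[1] Ben Abdellah, A., L'Ecuyer, P., Owen, A. B. and Puchhammer, F. (2021). Density estimation by randomized quasi-Monte Carlo, *SIAM/ASA J. Uncertain. Quantif.*, **9**, 280–301.

[2] Bosq, D., Merlevède, F. and Peligrad, M. (1999). Asymptotic normality for density kernel estimators in discrete and continuous time, *J. Multivariate Anal.*, **68**, 78–95.

[3] Bradley, R. C. (1983). Asymptotic normality of some kernel-type estimators of probability density, *Statist. Probab. Lett.*, **1**, 295–300.

[4] Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions, *Probab. Surveys*, **2**, 107–144.

[5] Carter, A. and Pollard, D. (2004). Tusnády's inequality revisited, *Ann. Statist.*, **32**, 2731–2741.

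[6] Csáki, P. and Fischer, J. (1963). On the general notion of maximal correlation, *Magyar Tud. Akad. Mat. Kutató Int. Közl.*, **8**, 27–51.

[7] Hart, J. D. (1984). Efficiency of a kernel density estimator under an autoregressive dependence model, *J. Amer. Statist. Ass.*, **79**, 110–117.

[8] Helson, H. and Szegő, G. (1960). A problem in prediction theory, *Ann. Mat. Pura Appl.*, **51**, 107–138.

[9] Holroyd, A. E. and Propp, J. (2010). Rotor walks and Markov chains, *Contemp. Math.*, **520**, 105–126.

[10] Ibragimov, I. A. (1975). A note on the central limit theorem for dependent random variables, *Theory Prob. Appl.*, **20**, 135–141.

[11] Johannes, J. and Subba Rao, S. (2007). Nonparametric estimation for dependent data with an application to panel time series, arXiv:0706.3923.

[12] Kolmogorov, A. N. and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes, *Theory Prob. Appl.*, **5**, 204–208.

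[13] Lovas, A. and Tukora, M. (2026). Robust nonparametric methods for α-mixing sequences via median-of-means, arXiv:2610.15974.

[14] Owen, A. B. (1997). Monte Carlo variance of scrambled net quadrature, *SIAM J. Numer. Anal.*, **34**, 1884–1910.

[15] Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies, *Proc. 23rd ACM–SIAM Symp. Discrete Algorithms*, 373–387.

[16] Robinson, P. M. (1983). Nonparametric estimators for time series, *J. Time Series Anal.*, **4**, 185–207.

[17] Robinson, P. M. (1986). On the consistency and finite-sample properties of nonparametric kernel time series regression, autoregression and density estimators, *Ann. Inst. Statist. Math.*, **38**, 539–549.

[18] Wand, M. P. (1992). Finite sample performance of density estimators under moving average dependence, *Statist. Probab. Lett.*, **13**, 109–115.
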